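\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\M}{{\mathbb{M}}}
\newcommand{\CC}{{\mathcal{C}}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ou}{\overline{u}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Pontryagin principle with delay]{A short proof of the Pontryagin principle for a Mayer problem with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the Pontryagin principle of Blot and Kon\'e for a Mayer problem with a delay functional differential equation, terminal constraints and piecewise continuous controls, the data being continuously differentiable in the state. The multipliers are obtained by minimizing a penalty function on a simplex of needle widths. Neither resolvent theory nor a multiplier rule is used. Some clauses of the original statement, among them the form of the adjoint equation, have to be corrected, and an example shows that each correction is necessary. We also remove a boundedness assumption and show that the adjoint function is continuous.
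\end{abstract}

\maketitle
\noindent
{\bf Key words:} Pontryagin principle; delay equation; needle variation; penalization.\\
{\bf MSC2020:} 49K21, 34K35.

\section{Introduction}
Let $T>0$, $r>0$ and $\CC := C^0([-r,0],\R^n)$. This paper is concerned with the Mayer problem
\[
\left.
\begin{array}{rl}
\text{Maximize} & g^0(x(T))\\
\text{subject to} & x \in C^0([-r,T],\R^n), \quad x_{|[0,T]} \in PC^1([0,T],\R^n)\\
 & u \in PC^0([0,T],U)\\
 & x'(t) = f(t,x_t,u(t)) \text{ for all but finitely many } t \in [0,T]\\
 & x_0 = \phi\\
 & g^j(x(T)) \geq 0 \text{ for } 1 \leq j \leq n_i\\
 & g^j(x(T)) = 0 \text{ for } n_i < j \leq m := n_i+n_e.
\end{array}
\right\} (\mathfrak M)
\]
Here $x_t \in \CC$ is the history $\theta \mapsto x(t+\theta)$, the initial history $\phi \in \CC$ is given, and $U \subset \R^d$ is an arbitrary nonempty set. Writing $D_2f$ for the Fr\'echet differential of $f$ in its second variable, we assume that
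\begin{gather}
f : [0,T] \times \CC \times U \to \R^n \text{ is continuous, and } D_2f \text{ exists and is continuous,} \label{eq11}\\
g^j \in C^1(\R^n,\R) \text{ for } 0 \leq j \leq m. \label{eq12}
\end{gather}

A Pontryagin principle for $(\mathfrak M)$ is the main result of Blot and Kon\'e \cite[Theorem 4.1]{BK}, who assume in addition that $D_2f$ is bounded on bounded sets. Measurable controls had been treated earlier by Banks \cite{Ba}. The statement printed in \cite{BK} is not correct to the letter. In particular, a term is missing from its adjoint equation, and its last nonvanishing assertion can fail. Theorem \ref{th41} below retains every conclusion of \cite{BK} that is not refuted by Example \ref{ex43}, and Remark \ref{rem42} lists the changes.

The proof in \cite{BK} adapts a method of Michel \cite{Mi}. It imports the resolvent theory of \cite{BK1}, differentiates the terminal state with respect to the widths of a packet of needles by comparison with an auxiliary linear system, and then quotes Michel's multiplier rule. For ordinary differential equations, the simplified proofs of Korytowski \cite{Ko}, Dmitruk and Osmolovskii \cite{DO}, and Blot and Yilmaz \cite{BY} also differentiate the terminal state. They then extend it to negative widths and quote a multiplier rule.

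Our proof needs no resolvent theory, auxiliary linear system, extension or multiplier rule. We ask the criterion to exceed its optimal value slightly, and we minimize, over a simplex of widths, the violation of this demand and of the constraints plus a small multiple of the total width. The normalized violation vector at the minimizer is an approximate multiplier, as one sees by lengthening a single needle. The effect of this lengthening is computed from a Lipschitz estimate and one integral identity. Beyond calculus and compactness, we use only the Riesz representation theorem, the theorems of Fubini and of dominated convergence, and the contraction principle.

The ingredients have well-known sources. Deriving multipliers from a penalty is the method of McShane \cite{Mc}. Our penalty is of the kind used in proofs by Ekeland's variational principle \cite{Ek,Cl,Bo}. Those proofs need a complete space of controls, whereas our process is only known to be optimal among piecewise continuous controls; here the compactness of a simplex takes the place of that principle. Finite-dimensional approximations are also used by Arutyunov and Vinter \cite{AV}. The final intersection of compact sets of multipliers is as in \cite{Mi,DO}, and is attributed in \cite{DO} to Dubovitskii and Milyutin. The contraction in Bielecki's weighted norm, on a tube where compactness bounds $D_2f$, appears for ordinary equations in \cite{BY}. The adjoint equation is the classical one of \cite[Chapter 6]{HV}. Our contribution is the short route through these ideas, together with the correction of the statement.

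Section 2 fixes the notation, and Section 3 solves the adjoint equation and proves the integral identity. The principle is stated and compared with \cite{BK} in Section 4, and it is proved in Section 5.

\section{Notation}
$\M_n(\R)$ is the space of real square matrices of order $n$, with identity $I$, and $\R^{n*}$ is the space of row vectors. We write $|\cdot|$ for Euclidean norms and the associated matrix norm, and $\|\cdot\|$ for the supremum norm of $\CC$ and the operator norm of ${\mathfrak L}(\CC,\R^n)$. In $\R^N$ we set $|a|_1 := \sum_k |a_k|$, and $(e_k)$ is the canonical basis. For $s \in \R$, $s^+ := \max\{s,0\}$.

For a metric space $Y$, $PC^0([0,T],Y)$ consists of the functions $u$ that have a finite set $N_u$ of discontinuities and have one-sided limits in $Y$, namely $u(t+)$ for $t<T$ and $u(t-)$ for $t>0$. (That the limits of a control lie in $U$ is implicit in \cite{BK}, where controls are made right-continuous, and explicit in \cite{BY}.) The values of such a function lie in a compact subset of $Y$. The space $PC^1([0,T],\R^n)$ consists of the primitives of the functions in $PC^0([0,T],\R^n)$.

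We use Heine's theorem in the following form, which follows by contradiction on extracting a convergent subsequence.
\begin{enumerate}
\item[(H)] Let $G$ be a continuous map from a metric space into a normed space, and let $Q$ be a compact subset of its domain. Then $G(y)-G(z) \to 0$ as ${\rm dist}(y,z) \to 0$, uniformly for $z \in Q$. In particular, $G$ is bounded within some positive distance of $Q$.
\end{enumerate}

\section{Linear functional differential equations}
In this section $L \in PC^0([0,T],{\mathfrak L}(\CC,\R^n))$.

\subsection{The kernel}
By the Riesz representation theorem, $L(t)\psi = \int \mu_t(d\theta)\psi(\theta)$ for a unique $\M_n(\R)$-valued Borel measure $\mu_t$ on $[-r,0]$. We extend $\mu_t$ by zero to $\R$ and set
\begin{equation}\label{eq31}
\eta(t,\theta) := -\mu_t([\theta,+\infty)), \qquad t \in [0,T], \ \theta \in \R.
\end{equation}
Thus $\eta(t,\theta)=0$ for $\theta>0$, and $\eta(t,\theta)=\eta(t,-r)$ for $\theta \leq -r$.

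Up to a factor depending only on $n$, the total variations of $\mu_t$ and $\mu_t-\mu_s$ are at most $\|L(t)\|$ and $\|L(t)-L(s)\|$. Hence a single constant $\kappa>0$ bounds $|\eta|$ and the variation on $\R$ of every $\eta(t,\cdot)$, and every $\eta(\cdot,\theta)$ is continuous outside $N_L$. Being Borel in $\theta$ and continuous in $t$ outside a fixed finite set, $\eta$ is jointly Borel.

\subsection{Adjoint equation}
\begin{proposition}\label{prop31}
There is a continuous function of bounded variation $P : [0,T] \to \M_n(\R)$ such that
\begin{equation}\label{eq32}
P(s) + \int_s^T P(t)\eta(t,s-t)\,dt = I, \qquad s \in [0,T].
\end{equation}
Moreover, every $z \in C^0([-r,T],\R^n)$ that is $PC^1$ on $[0,T]$ and has $z_0=0$ satisfies
\begin{equation}\label{eq33}
z(T) = \int_0^T P(t)\,[z'(t)-L(t)z_t]\,dt.
\end{equation}
\end{proposition}

\begin{proof}
For continuous $P$, the integral in \eqref{eq32} equals
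\[
({\mathcal K}P)(s) := \int_{s-T}^0 P(s-\theta)\eta(s-\theta,\theta)\,d\theta.
\]
The integrand is bounded, and at a given $s$ it is continuous in $s$ for all but finitely many $\theta$. So ${\mathcal K}P$ is continuous, by dominated convergence. Since $\kappa\int_s^T e^{2\kappa(T-t)}dt \leq \frac12 e^{2\kappa(T-s)}$, the map $P \mapsto I-{\mathcal K}P$ is a contraction of $C^0([0,T],\M_n(\R))$ for the norm $\max_s e^{-2\kappa(T-s)}|P(s)|$. Its fixed point $P$ solves \eqref{eq32}. The integral in \eqref{eq32} may be taken over all of $[0,T]$, so the variation of $P$ is at most $\kappa\int_0^T|P(t)|\,dt$.

For $t \in [0,T]$ and $\theta \in [-r,0]$ we have $z(t+\theta)=\int_0^T {\bf 1}_{\{\theta \geq s-t\}}\,z'(s)\,ds$. Integrating against $\mu_t$ gives $L(t)z_t = -\int_0^T \eta(t,s-t)z'(s)\,ds$. By Fubini's theorem and \eqref{eq32}, the right-hand side of \eqref{eq33} is therefore
\[
\int_0^T \Big[P(s)+\int_0^T P(t)\eta(t,s-t)\,dt\Big]z'(s)\,ds = \int_0^T z'(s)\,ds = z(T). \qedhere
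\]
\end{proof}

\section{Pontryagin principle}
For an admissible process $(\ox,\ou)$, Michel's qualification condition reads as follows.
\begin{enumerate}
\item[(QC)] If $c \in \R^{1+m}$ satisfies $c_j \geq 0$ for $0 \leq j \leq n_i$, $c_jg^j(\ox(T))=0$ for $1 \leq j \leq n_i$, and $\sum_{j=0}^m c_jDg^j(\ox(T))=0$, then $c=0$.
\end{enumerate}

\begin{theorem}\label{th41}
Assume \eqref{eq11} and \eqref{eq12}, and let $(\ox,\ou)$ be a solution of $(\mathfrak M)$. Let $\eta$ be the kernel \eqref{eq31} of $L(t) := D_2f(t,\ox_t,\ou(t))$. Then there are $\lambda=(\lambda_0,\dots,\lambda_m) \in \R^{1+m}$ and a continuous function of bounded variation $p : [0,T] \to \R^{n*}$ with the following properties.
\begin{enumerate}
\item[(NN)] $\lambda \neq 0$.
\item[(Si)] $\lambda_j \geq 0$ for $0 \leq j \leq n_i$.
\item[(Sl)] $\lambda_jg^j(\ox(T))=0$ for $1 \leq j \leq n_i$.
\item[(AE)] The function $t \mapsto p(t)+\int_t^T p(\alpha)\eta(\alpha,t-\alpha)\,d\alpha$ is constant on $[0,T]$.
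\item[(T)] $p(T)=\sum_{j=0}^m \lambda_jDg^j(\ox(T))$.
\item[(MP)] $p(t)f(t,\ox_t,\ou(t)) \geq p(t)f(t,\ox_t,v)$ for every $v \in U$ and every $t \in [0,T]$ such that $\ou(t)=\ou(t+)$ or $\ou(t)=\ou(t-)$.
\end{enumerate}
If {\rm (QC)} holds, then also
\begin{enumerate}
\item[(A1)] $p(t) \neq 0$ for all $t$ in some interval $(T-\epsilon,T]$, $\epsilon>0$. In particular $p(T) \neq 0$.
\end{enumerate}
\end{theorem}

The labels are those of \cite{BK}. The first six stand for nontriviality, signs, slackness, adjoint equation, transversality and maximum principle.

\begin{remark}\label{rem42}
In \cite{BK}, $D_2f$ is subject to a boundedness assumption, and $p$ is only asserted to be left-continuous and of bounded variation. The other differences are four corrections.

(a) In \cite{BK}, (Sl) is also printed for $j=0$.

(b) In \cite{BK}, (MP) is stated for all $t$, and $\ou$ is taken right-continuous in the proof. Our (MP) holds for all $t \in [0,T]$ once $\ou$ is normalized to be right-continuous on $[0,T)$ and left-continuous at $T$. This changes finitely many values of $\ou$ and does not change $\ox$.

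(c) In \cite{BK} the kernel is normalized to vanish at $\theta=-r$. In terms of $\eta^1(t,\theta) := \eta(t,\theta)-\eta(t,-r)$, our (AE) reads
\begin{equation}\label{eq41}
p(t)+\int_t^{\min\{t+r,T\}} p(\alpha)\eta^1(\alpha,t-\alpha)\,d\alpha+\int_t^T p(\alpha)\eta(\alpha,-r)\,d\alpha = p(T).
\end{equation}
The second integral is missing in \cite{BK}.

(d) From the shortened equation and (QC), it is deduced in \cite{BK} that $p$ vanishes identically on no interval $[t,\min\{t+r,T\}]$. This is false in general.

The printed assertions in (c) and (d) do follow from Theorem \ref{th41} when every $L(\alpha)$ vanishes on constant functions. Indeed $\eta(\alpha,-r)=0$ in that case, and if $p$ vanished on $[t,\min\{t+r,T\}]$, then \eqref{eq41} would give $p(T)=0$.
\end{remark}

\begin{example}\label{ex43}
All four corrections are necessary. Take $n=d=1$, $r=1$, $T=3$, $U=[-1,1]$, $\phi=0$, $g^0(\xi)=\xi$, no terminal constraints, and
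\[
x'(t) = -2(t-2)^+\,x(t-1)+u(t).
\]
The assumptions of \cite{BK} and (QC) hold. We have $x(t)=\int_0^t u(s)\,ds$ on $[0,2]$, and so
\[
x(3) = \int_1^2 (s-1)^2u(s)\,ds+\int_2^3 u(s)\,ds.
\]
Hence the control $\ou$ equal to $0$ on $[0,1)$ and to $1$ on $[1,3]$ is optimal, with $\ox(3)=4/3$.

Let $\lambda_0$ and a left-continuous $p$ satisfy (NN), (Si), (T) and (MP). Then $p(3)=\lambda_0>0$, so $\lambda_0g^0(\ox(3)) \neq 0$, which justifies (a). Condition (MP) forces $p=0$ on $[0,1)$, hence on $[0,1]$, which justifies (d). Whatever the kernel $\eta^1$, the sum of the first two terms of \eqref{eq41} is then $0$ at $t=0$ and $\lambda_0$ at $t=3$. It is not constant, which justifies (c). Finally, resetting $\ou(3):=-1$ preserves optimality and violates the inequality in (MP) at $t=3$, which justifies (b).
\end{example}

\section{Proof of the Pontryagin principle}
The function $L(t)=D_2f(t,\ox_t,\ou(t))$ is piecewise continuous. Let $P$ be given by Proposition \ref{prop31}, and set
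\[
\Omega := (0,T)\setminus N_{\ou}, \qquad \Delta(t,v) := f(t,\ox_t,v)-f(t,\ox_t,\ou(t)).
\]
Choose a dense sequence $(t_k,v_k)_{k \geq 1}$ in $\Omega \times U$ whose times $t_k$ are pairwise distinct. To do so, run through a countable base of nonempty open sets, and pick in each a point whose time has not yet been used.

In the three lemmas below, $N \geq 1$ is fixed. Let $K \subset U$ be a compact set containing $v_1,\dots,v_N$ and the values of $\ou$. By (H), applied to the compact set $\{(t,\ox_t,v) : t \in [0,T],\ v \in K\}$, there are $\rho,M>0$ such that
\begin{equation}\label{eq51}
|f(t,\psi,v)| \leq M \ \text{ and } \ \|D_2f(t,\psi,v)\| \leq M \quad \text{if } \|\psi-\ox_t\| \leq \rho,\ v \in K.
\end{equation}
Set $C := 4Me^{2MT}$. Take $\delta \in (0,\rho/C]$ so small that the intervals $[t_k,t_k+\delta]$, $k \leq N$, are disjoint and contained in $\Omega$. For $a$ in the simplex
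\[
A := \{a \in \R^N_+ : |a|_1 \leq \delta\},
\]
let $u^a \in PC^0([0,T],U)$ be equal to $v_k$ on the needle $[t_k,t_k+a_k)$, $k \leq N$, and to $\ou$ elsewhere. Note that $u^a$ and $u^b$ differ on a set of measure at most $|a-b|_1$.

\begin{lemma}\label{lem51}
For each $a \in A$, the state equation with control $u^a$ and initial history $\phi$ has a solution $x^a \in C^0([-r,T],\R^n)$, of class $PC^1$ on $[0,T]$, such that $x^0=\ox$ and
\[
\|x^a_t-x^b_t\| \leq C\,|a-b|_1 \qquad (a,b \in A,\ t \in [0,T]).
\]
\end{lemma}

\begin{proof}
Write $\|z\|_* := \max_{0 \leq t \leq T}e^{-2Mt}|z(t)|$. Let $B$ be the complete metric space of the $x \in C^0([-r,T],\R^n)$ with $x_0=\phi$ and $\|x-\ox\|_* \leq \rho e^{-2MT}$. For $x,y \in B$ we have $\|x_t-y_t\| \leq e^{2Mt}\|x-y\|_*$, and in particular $\|x_t-\ox_t\| \leq \rho$. Define $\Phi_ax$ to be $\phi$ on $[-r,0]$ and
\[
(\Phi_ax)(t) := \phi(0)+\int_0^t f(s,x_s,u^a(s))\,ds, \qquad t \in [0,T].
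\]
By \eqref{eq51} and the mean value inequality, the integrands of $\Phi_ax$ and $\Phi_by$ differ by at most $Me^{2Ms}\|x-y\|_*$ where $u^a(s)=u^b(s)$, and by at most $2M$ elsewhere. Thus
\begin{equation}\label{eq52}
\|\Phi_ax-\Phi_by\|_* \leq \tfrac12\|x-y\|_*+2M|a-b|_1.
\end{equation}
Since $\Phi_0\ox=\ox$ and $2M\delta \leq \frac12\rho e^{-2MT}$, each $\Phi_a$ maps $B$ into itself and is a contraction. Its fixed point $x^a$ is a $PC^1$ solution, because the integrand is piecewise continuous. Finally, \eqref{eq52} gives $\|x^a-x^b\|_* \leq 4M|a-b|_1$.
\end{proof}

The next lemma gives the effect of lengthening one needle.

\begin{lemma}\label{lem52}
Let $k \leq N$. As $(a,h) \to (0,0)$ with $a \in A$ and $h>0$,
\[
\frac{x^{a+he_k}(T)-x^a(T)}{h} \longrightarrow P(t_k)\Delta(t_k,v_k).
\]
\end{lemma}

\begin{proof}
Suppose that $\sigma := |a|_1+h \leq \delta$, and put $x := x^a$, $y := x^{a+he_k}$, $z := y-x$. By Lemma \ref{lem51}, $\|z_t\| \leq Ch$, and both $x_t$ and $y_t$ lie within $C\sigma \leq \rho$ of $\ox_t$. The two controls differ only on $J := [t_k+a_k,t_k+a_k+h)$. So, outside a finite set,
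\[
z'(t)-L(t)z_t = {\bf 1}_J(t)\,[f(t,y_t,v_k)-f(t,y_t,\ou(t))]+R(t),
\]
where $R(t) := f(t,y_t,u^a(t))-f(t,x_t,u^a(t))-L(t)z_t$. The mean value inequality gives
\[
|R(t)| \leq Ch\,\sup\{\|D_2f(t,\psi,u^a(t))-L(t)\| : \|\psi-\ox_t\| \leq C\sigma\}.
\]
On the needles of $u^a$, whose total length is at most $\sigma$, this supremum is at most $2M$. Elsewhere $u^a=\ou$, and by (H) the supremum tends to $0$ with $\sigma$, uniformly in $t$. Hence $h^{-1}\int_0^T|R(t)|\,dt \to 0$ as $\sigma \to 0$, and \eqref{eq33} yields
\[
\frac{z(T)}{h} = \frac1h\int_J P(t)\,[f(t,y_t,v_k)-f(t,y_t,\ou(t))]\,dt+o(1).
\]
Now $J \subset [t_k,t_k+\sigma]$, $\|y_t-\ox_t\| \leq C\sigma$, and the functions $P$, $\ou$ and $t \mapsto \ox_t$ are continuous at $t_k$. So the integrand tends to $P(t_k)\Delta(t_k,v_k)$ uniformly on $J$.
\end{proof}

Let $\Lambda$ be the compact set of the $\lambda \in \R^{1+m}$ that satisfy $|\lambda|=1$, (Si) and (Sl). We set
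\begin{gather*}
q(\lambda,\xi) := \sum_{j=0}^m \lambda_jDg^j(\xi), \qquad p_\lambda(t) := q(\lambda,\ox(T))\,P(t),\\
\Lambda_N := \{\lambda \in \Lambda : p_\lambda(t_k)\Delta(t_k,v_k) \leq 0 \text{ for } k=1,\dots,N\}.
\end{gather*}

\begin{lemma}\label{lem53}
The set $\Lambda_N$ is not empty.
\end{lemma}

\begin{proof}
For $0<\epsilon<\delta/2$ and $\xi \in \R^n$, define the violation vector $w^\epsilon(\xi) \in \R^{1+m}$ by
\[
w^\epsilon_j(\xi) :=
\begin{cases}
\big(g^0(\ox(T))+\epsilon^2-g^0(\xi)\big)^+ & \text{if } j=0,\\
\big(-g^j(\xi)\big)^+ & \text{if } 1 \leq j \leq n_i,\\
-g^j(\xi) & \text{if } n_i<j \leq m,
\end{cases}
\]
and let $W_\epsilon := |w^\epsilon|$. Then $W_\epsilon(\ox(T))=\epsilon^2$. Also $W_\epsilon(x^a(T))>0$ for every $a \in A$, since otherwise $(x^a,u^a)$ would be admissible and strictly better than $(\ox,\ou)$. The function $s \mapsto (s^+)^2$ has derivative $2s^+$, so $W_\epsilon$ is differentiable wherever it is positive, with
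\[
DW_\epsilon(\xi) = -q\big(w^\epsilon(\xi)/W_\epsilon(\xi),\,\xi\big).
\]

Let $a^\epsilon$ minimize the continuous function
\[
a \mapsto W_\epsilon(x^a(T))+\epsilon|a|_1
\]
on the compact set $A$. Put $\xi^\epsilon := x^{a^\epsilon}(T)$ and $\lambda^\epsilon := w^\epsilon(\xi^\epsilon)/W_\epsilon(\xi^\epsilon)$. Comparison with $a=0$ gives $|a^\epsilon|_1 \leq \epsilon$, so $\xi^\epsilon \to \ox(T)$ as $\epsilon \to 0$. The unit vector $\lambda^\epsilon$ satisfies (Si). For small $\epsilon$ it also satisfies (Sl): if $1 \leq j \leq n_i$ and $g^j(\ox(T))>0$, then $g^j(\xi^\epsilon)>0$ and so $\lambda^\epsilon_j=0$. Hence $\lambda^\epsilon$ converges to some $\lambda \in \Lambda$ along a sequence $\epsilon \to 0$.

Fix $k \leq N$. For $0<h \leq \epsilon$ we have $a^\epsilon+he_k \in A$, and by Lemma \ref{lem51} the quotient
\[
\zeta_{\epsilon,h} := h^{-1}\big(x^{a^\epsilon+he_k}(T)-\xi^\epsilon\big)
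\]
has norm at most $C$. The minimality of $a^\epsilon$ gives, as $h \to 0$ with $\epsilon$ fixed,
\[
0 \leq \frac{W_\epsilon(\xi^\epsilon+h\zeta_{\epsilon,h})-W_\epsilon(\xi^\epsilon)}{h}+\epsilon = -q(\lambda^\epsilon,\xi^\epsilon)\,\zeta_{\epsilon,h}+\epsilon+o(1).
\]
We can thus choose $h(\epsilon) \in (0,\epsilon]$ with $q(\lambda^\epsilon,\xi^\epsilon)\,\zeta_{\epsilon,h(\epsilon)} \leq 2\epsilon$. Let $\epsilon \to 0$ along the above sequence. By \eqref{eq12} and Lemma \ref{lem52}, we obtain $q(\lambda,\ox(T))P(t_k)\Delta(t_k,v_k) \leq 0$. Since $\lambda$ does not depend on $k$, it belongs to $\Lambda_N$.
\end{proof}

\noindent
{\bf Conclusion of the proof of Theorem \ref{th41}.}
The sets $\Lambda_N$ are compact, nonempty and decreasing in $N$, so they have a common point $\lambda$. It satisfies (NN), (Si) and (Sl). The function $p := p_\lambda$ is continuous and of bounded variation because $P$ is. Multiplying \eqref{eq32} on the left by $q(\lambda,\ox(T))$ gives (AE), and taking $s=T$ gives (T).

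The function $(t,v) \mapsto p(t)\Delta(t,v)$ is continuous on $\Omega \times U$ and nonpositive on a dense subset, hence on all of $\Omega \times U$. Since $[0,T]\setminus\Omega$ is finite and $p$ is continuous, one-sided limits in $t$ give (MP).

Finally, under (QC), conditions (NN), (Si), (Sl) and (T) rule out $p(T)=0$, and (A1) follows from the continuity of $p$. \qed

\begin{thebibliography}{99}
\bibitem{AV} A.V. Arutyunov and R.B. Vinter, {\it A simple `finite approximations' proof of the Pontryagin maximum principle under reduced differentiability hypotheses}, Set-Valued Anal. {\bf 12} (2004), 5--24.
\bibitem{Ba} H.T. Banks, {\it Variational problems involving functional differential equations}, SIAM J. Control {\bf 7} (1969), 1--17.
\bibitem{BK1} J. Blot and M.I. Kon\'e, {\it Resolvent of nonautonomous linear delay functional differential equations}, Nonauton. Dyn. Syst. {\bf 2} (2015), 77--101.
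\bibitem{BK} J. Blot and M.I. Kon\'e, {\it Pontryagin principle for a Mayer problem governed by a delay functional differential equation}, arXiv:1601.01997 (2016).
\bibitem{BY} J. Blot and H. Yilmaz, {\it On the proof of Michel of the maximum Pontryagin principle}, arXiv:1904.01254 (2019).
\bibitem{Bo} L. Bourdin, {\it Note on Pontryagin maximum principle with running state constraints and smooth dynamics -- Proof based on the Ekeland variational principle}, arXiv:1604.04051 (2016).
\bibitem{Cl} F.H. Clarke, {\it The maximum principle under minimal hypotheses}, SIAM J. Control Optim. {\bf 14} (1976), 1078--1091.
\bibitem{DO} A.V. Dmitruk and N.P. Osmolovskii, {\it On the proof of Pontryagin's maximum principle by means of needle variations}, J. Math. Sci. {\bf 218} (2016), 581--598; arXiv:1412.2363.
\bibitem{Ek} I. Ekeland, {\it On the variational principle}, J. Math. Anal. Appl. {\bf 47} (1974), 324--353.
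\bibitem{HV} J.K. Hale and S.M. Verduyn Lunel, {\it Introduction to Functional Differential Equations}, Applied Mathematical Sciences 99, Springer, New York, 1993.
\bibitem{Ko} A. Korytowski, {\it A simple proof of the maximum principle with endpoint constraints}, Control Cybernet. {\bf 43} (2014), no. 1.
\bibitem{Mc} E.J. McShane, {\it The Lagrange multiplier rule}, Amer. Math. Monthly {\bf 80} (1973), 922--925.
\bibitem{Mi} P. Michel, {\it Une d\'emonstration \'el\'ementaire du principe du maximum de Pontriaguine}, Bull. Math. \'Economiques {\bf 14} (1977), 9--23.
\end{thebibliography}
\end{document}
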